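# The Exact Data Efficiency of Group-Invariant GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for GANs that are invariant under a finite group $\Sigma$ suggest that one training sample does the work of $|\Sigma|$ independent ones. We ask whether this holds for the errors themselves, and show that it does. First, for every transport cost with values in $[0,1]$, $n$ orbits never outperform $|\Sigma|n$ independent samples by more than $e^{-n}n^n/n!$. This constant is optimal for each $n$. Second, suppose the cost saturates at distance $r$, as it does for bounded Lipschitz discriminators, and the points of each orbit are more than $4\ell r$ apart. Then the orbits never underperform by more than $O(\ell^{-1}\log^{3/2}\ell)$, which is optimal up to the logarithm. Both bounds hold on every Polish space, for every invariant target and every sample size, with no dependence on the dimension or the group. Third, for free actions on compact spaces, the ratio of the two Wasserstein-1 errors tends to one whenever convergence is slower than $n^{-1/2}$. All three results carry over to trained GANs with sufficiently large networks.

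## 1 Introduction

Group-invariant GANs [6] build a known symmetry into both the generator and the discriminator. Chen, Katsoulakis, Rey-Bellet and Zhu [11] proved that, for a finite group $\Sigma$ acting on a domain in $\mathbb R^d$, their Wasserstein-1 error is at most $C(|\Sigma|n)^{-1/(d+s)}$ plus lower-order terms, for any $s>0$. They read this as an equivalence between an invariant GAN with $n$ samples and a vanilla GAN with $|\Sigma|n$ independent samples. They also stress that the $|\Sigma|n$ points obtained by applying the group to the data are not independent.

This reading compares two upper bounds. An unknown factor $C$ in an error of order $n^{-1/d}$ is a factor $C^d$ in the sample size, which may be far larger than $|\Sigma|$. The lower-order terms also depend on the group. We therefore ask:

> *Is an orbit really worth $|\Sigma|$ independent samples? How much can the dependence within orbits help or hurt?*

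Let $q=|\Sigma|$. For a cost $0\le c\le1$, let $R_c(N)$ be the expected transport cost between the target and the empirical measure of $N$ independent samples. Let $R_c^\Sigma(n)$ be the same quantity for $n$ orbits. We prove that

$$-\frac1{\sqrt{2\pi n}}\ \le\ R_c^\Sigma(n)-R_c(qn)\ \le\ C\,\frac{\log^{3/2}\ell}{\ell},\tag{1}$$

where $C$ is absolute. The left inequality always holds. The right one holds if $c=1$ beyond distance $r$ and the points of each orbit are more than $4\ell r$ apart. Orbits that violate this condition, such as those near a mirror or an axis of rotation, add only their total probability. Neither side can be improved, apart from the logarithm.

For the Wasserstein-1 errors $R$ and $R^\Sigma$ under a free action on a compact space, we prove that

$$R^\Sigma(n)/R(qn)\to1\qquad\text{whenever}\qquad\sqrt N\,R(N)\to\infty.\tag{2}$$

No density, manifold structure or rate of convergence is assumed. At the rate $N^{-1/2}$ the conclusion can fail. Precise statements are in Theorems 1 and 2.

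The main difficulty is the upper bound in (1). The influence of one sample point on another can travel along an alternating path of any length, and we assume no bound on how many points a ball contains. We regularize the transport problem so that this influence becomes the Green's function of an electrical network. We then show that the influence must either decay exponentially or spread over many points.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 establish (1) and (2). Section 6 gives examples, including those showing sharpness, and Section 7 concludes. The remaining proofs are in Sections 8 and 9.

## 2 Related work

The gain from symmetry in estimating divergences was quantified in [10]. Tahmasebi and Jegelka [22] extended it to Lie groups acting on manifolds, with rate $(\operatorname{vol}(\mathcal M/G)/n)^{1/\dim(\mathcal M/G)}$ when the quotient has dimension at least three. The GAN analysis in [11] builds on [12]. These are upper bounds whose constants depend on the space. To our knowledge, no comparison of the actual errors such as (1) was known.

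Exact asymptotics for random matching are available in several Euclidean settings; see [3] and the recent work [2, 14, 23]. When such a formula is known on both the space and its quotient, as for a cube with coordinate reflections in dimension at least three, (2) follows by computing both sides. Our proof needs no such formula and applies where none is known. Those results concern a fixed space as $n\to\infty$ and do not give (1).

Several ingredients come from elsewhere.

- Supermodularity of assignment costs goes back to Shapley [21]. Our lower bound adapts the Poisson argument behind correlation gap inequalities [9], and its constant appears for uniform matroids in [24].
- Lindeberg replacement was applied to data augmentation in [13], and Tsallis regularization of transport was introduced in [19].
- Rebeschini and Tatikonda [20] expressed the sensitivity of network optimization through Green's functions. The weighted energy inequality we use is of the classical Caccioppoli–Agmon type.

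Locality results for matching usually depend on the maximum degree [15, 16]. Behnezhad [4] recently obtained a degree-free bound on the total covariance in stochastic matching. Our main technical contribution is a degree-free bound on influence at a prescribed distance (Lemmas 3 and 7), with nearly optimal dependence on that distance.

## 3 Background and problem setup

### 3.1 Integral probability metrics and transport costs

Let $(\mathcal X,\operatorname{dist})$ be a Polish metric space. A *cost* is a lower semicontinuous function $c:\mathcal X^2\to[0,1]$. We write

$$T_c(\nu,\mu)=\inf_\pi\int c\,d\pi,$$

where $\pi$ ranges over couplings of $\nu$ and $\mu$. The cost has *range $r$* if $c(x,y)=1$ whenever $\operatorname{dist}(x,y)>r$.

The statistical error in [11, Lemma 5] is measured by the metric $d_\Gamma(\nu,\mu)=\sup_{f\in\Gamma}\int f\,d(\nu-\mu)$ with

$$\Gamma=\{f\in\operatorname{Lip}_H(\mathcal X):\|f\|_\infty\le M\}.$$

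Kantorovich–Rubinstein duality gives

$$d_\Gamma=2M\,T_c,\qquad c=\min(\operatorname{dist}/r,1),\qquad r=2M/H.\tag{3}$$

If $r\ge\operatorname{diam}\mathcal X$, this equals $H\mathcal W_1$. Other costs of range $r$ are the truncated power costs and $\mathbf 1\{\operatorname{dist}>r\}$, which underlies the Prokhorov metric.

### 3.2 Group invariance and symmetrization operators

A finite group $\Sigma$ of order $q\ge2$ acts continuously on $\mathcal X$, and the target $\mu$ is an invariant probability measure. Put

$$S_\Sigma[f](x)=\frac1q\sum_\sigma f(\sigma x),\qquad S^\Sigma[\nu]=\frac1q\sum_\sigma\sigma_\sharp\nu .$$

With $\widehat\mu_n$ the empirical measure of $n$ independent samples, define

$$R_c(N)=\mathbb E\,T_c(\widehat\mu_N,\mu),\qquad R_c^\Sigma(n)=\mathbb E\,T_c(S^\Sigma[\widehat\mu_n],\mu).$$

The only geometric quantity we need is the *orbit separation*

$$\operatorname{sep}(x)=\min_{\sigma\ne\tau}\operatorname{dist}(\sigma x,\tau x).$$

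Throughout, $N=qn$.

### 3.3 Network architecture

In statements about GANs, $\mathcal X\subset\mathbb R^d$ is a closed centered ball of diameter $D$, and $\Sigma\subset O(d)$. Fix $\alpha>0$.

Let $\mathcal D$ be a class of ReLU networks that approximates every $f\in\Gamma$ uniformly within $\alpha$; see [25] for sufficient sizes. Let $\mathcal G$ consist of the continuous piecewise linear maps $\mathbb R\to\mathcal X$ with at most $2N$ breakpoints. These are ReLU networks with one hidden layer. The noise law $\rho$ is absolutely continuous on $\mathbb R$, and the number $m$ of noise samples is a multiple of $N$.

Following [11], the invariant GAN is trained on the objective

$$g\mapsto d_{S_\Sigma[\mathcal D]}\big(S^\Sigma[g_\sharp\widehat\rho_m],\widehat\mu_n\big).$$

Let $g^*\in\mathcal G$ be any measurable choice with objective at most $\alpha$. We show in Section 8.5 that the value zero is attained, so every minimizer qualifies. The error of the GAN is

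$$\mathcal E^\Sigma(n)=\mathbb E\,d_\Gamma(S^\Sigma[g^*_\sharp\rho],\mu).$$

We write $\mathcal E(N)$ for the error of the vanilla GAN, which uses the same $\mathcal D,\mathcal G,m$, the trivial group and $N$ independent samples.

### 3.4 Notation

A *configuration* is a finite sum of Dirac masses $\xi=\sum_{i=1}^J\delta_{z_i}$, with repetitions allowed. For a function $h$ of configurations, put $\nabla_xh(\xi)=h(\xi+\delta_x)-h(\xi)$. The *interaction* of the points $x_1,\dots,x_q$ at $\xi$ is

$$I_h(\xi;x_1,\dots,x_q)=h\Big(\xi+\sum_j\delta_{x_j}\Big)-h(\xi)-\sum_j\nabla_{x_j}h(\xi).$$

## 4 Learning distributions in arbitrary metric spaces

The upper bound in (1) rests on replacing the transport cost by a nearby function with small interactions.

**Lemma 1 (Error decomposition).** *Let $h$ be measurable and bounded on configurations of at most $N$ points. Suppose that $I_h\ge0$ and that $I_h(\xi;(\sigma x)_{\sigma\in\Sigma})\le q\,\iota(x)$ for all $\xi$ and $x$, with $\iota$ measurable. Then*

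$$R_c^\Sigma(n)-R_c(N)\le\underbrace{2\sup_{\xi(\mathcal X)=N}\Big|\frac{h(\xi)}N-T_c\Big(\frac\xi N,\mu\Big)\Big|}_{\text{smoothing error }\Delta_1}+\underbrace{\int\iota\,d\mu}_{\text{interaction error }\Delta_2}.$$

Let $c$ have range $r$. For $\varepsilon\in(0,1]$ and an integer $k\ge2$, Section 8.2 constructs a function $h=h_{\varepsilon,k}$ with the following two properties.

**Lemma 2 (Smoothing error).** $\Delta_1\le4\varepsilon$.

**Lemma 3 (Interaction error).** *We always have $0\le I_h\le(1+\varepsilon)q$. If $\ell\ge2$ is an integer and $x_1,\dots,x_q$ are pairwise more than $4\ell r$ apart, then for every $\xi$,*

$$I_h(\xi;x_1,\dots,x_q)\le q\kappa/\varepsilon .$$

*Here we may take $\kappa=1/\ell$. If $\varepsilon(\ell-1)\ge12k^{3/2}$, we may also take $\kappa=2e^{-k}$.*

The reverse comparison needs no geometry.

**Lemma 4 (The most an orbit can be worth).** *For every cost, of finite range or not,*

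$$R_c(qn)\le R_c^\Sigma(n)+e^{-n}n^n/n!\,.$$

**Theorem 1 (Main Theorem).** *Let $c$ be a cost of range $r$. For all integers $n\ge1$ and $\ell\ge2$,*

$$-\frac{e^{-n}n^n}{n!}\ \le\ R_c^\Sigma(n)-R_c(|\Sigma|n)\ \le\ \theta(\ell)+\mu\{\operatorname{sep}\le4\ell r\},$$

*where*

$$\theta(\ell)=\min\Big\{\frac4{\sqrt\ell},\ \frac{60\lceil2\log\ell\rceil^{3/2}}{\ell-1}\Big\}.$$

*Proof.* The lower bound is Lemma 4. Put $b=\mu\{\operatorname{sep}\le4\ell r\}$. By Lemmas 1–3, the difference is at most

$$4\varepsilon+(1-b)\kappa/\varepsilon+b(1+\varepsilon)\le4\varepsilon+\max(\kappa/\varepsilon,\varepsilon)+b.$$

The choice $k=2$, $\varepsilon=1/(2\sqrt\ell)$, $\kappa=1/\ell$ gives $4/\sqrt\ell+b$.

Next take $k=\lceil2\log\ell\rceil$ and $\varepsilon=12k^{3/2}/(\ell-1)$. If $\varepsilon\le1$, then $\kappa=2e^{-k}\le2/\ell^2\le\varepsilon^2$, and we obtain $5\varepsilon+b$. If $\varepsilon>1$, that bound is trivial. ∎

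Stirling's inequality gives $e^{-n}n^n/n!\le(2\pi n)^{-1/2}$, and hence (1). To pass to GANs we use a two-sided version of the network estimates in [11, 12].

**Lemma 5 (Network and noise error).** *Let $c$ be as in (3), and put $\beta=3\alpha+3NHD/\sqrt m$. Then*

$$|\mathcal E^\Sigma(n)-2MR_c^\Sigma(n)|\le\beta,\qquad|\mathcal E(N)-2MR_c(N)|\le\beta.$$

**Corollary 1.** *For all $n\ge1$ and $\ell\ge2$,*

$$-\frac{2M}{\sqrt{2\pi n}}-2\beta\ \le\ \mathcal E^\Sigma(n)-\mathcal E(|\Sigma|n)\ \le\ 2M\Big(\theta(\ell)+\mu\{\operatorname{sep}\le8\ell M/H\}\Big)+2\beta.$$

**Remark 1 (Data efficiency).** The term $\beta$ can be made arbitrarily small with a larger discriminator and more noise, without further data. Once it is small, the left inequality says that the invariant GAN cannot do better than $|\Sigma|n$ independent samples, up to a parametric term. The right inequality says that it does as well, provided that most orbits are well separated at the resolution $M/H$ of the discriminator.

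**Remark 2 (Other augmentations).** The proof of Theorem 1 uses only that an orbit is a random $q$-tuple whose coordinates all have law $\mu$. It therefore applies to any such tuple, with $\mu\{\operatorname{sep}\le4\ell r\}$ replaced by the probability that two coordinates are within $4\ell r$. This covers augmentation by a subset of a group, and by $q$ Haar-random elements of a compact Lie group.

## 5 Wasserstein-1 error on compact spaces

Now let $\mathcal X$ be compact with diameter $D$. Write

$$R_\nu(N)=\mathbb E\,\mathcal W_1(\widehat\nu_N,\nu),\qquad R=R_\mu,\qquad R^\Sigma(n)=\mathbb E\,\mathcal W_1(S^\Sigma[\widehat\mu_n],\mu).$$

Lemma 4 with $c=\operatorname{dist}/D$ gives

$$R^\Sigma(n)\ge R(qn)-D/\sqrt{2\pi n}.\tag{4}$$

The upper bound in Theorem 1 is uninformative here, since the range of the cost is $D$. We replace it by a localization argument.

Fix $x_0\in\mathcal X$ and let $\mathcal F=\{f\in\operatorname{Lip}_1(\mathcal X):f(x_0)=0\}$. For a finite signed measure $\zeta$, put $\|\zeta\|=\sup_{f\in\mathcal F}\int f\,d\zeta$. A *centered Poisson process* is a Poisson process minus its intensity measure.

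**Lemma 6 (Localization).** *For $s,\varepsilon>0$ there is $C=C(\mathcal X,s,\varepsilon)$ with the following property. Let $\zeta$ be a centered Poisson process whose intensity has mass at most $N$. Let $\zeta'$ be a random finite signed measure whose restriction to each Borel set of diameter at most $s$ has the same law as that of $\zeta$. Then*

$$\mathbb E\|\zeta'\|\le(1+\varepsilon)\,\mathbb E\|\zeta\|+C\sqrt N.$$

*Proof.* Choose a Lipschitz partition of unity $\psi_1,\dots,\psi_J$ whose supports have diameter at most $s$. Choose $\delta>0$ with $\delta\sum_j\operatorname{Lip}(\psi_j)\le\varepsilon$. By Arzelà–Ascoli, $\mathcal F$ is a finite union of sets

$$\mathcal F_a=\{f\in\mathcal F:\|f-\bar f_a\|_\infty\le\delta\},\qquad\bar f_a\in\mathcal F,\quad1\le a\le K.$$

Define $V_{aj}(\zeta)=\sup_{f\in\mathcal F_a}\int\psi_jf\,d\zeta$. We claim that, for every signed measure $\zeta$,

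$$\|\zeta\|\le\max_a\sum_jV_{aj}(\zeta)\le(1+\varepsilon)\|\zeta\|.\tag{5}$$

The first inequality follows from $f=\sum_j\psi_jf$. For the second, take $f_1,\dots,f_J\in\mathcal F_a$ and set $F=\sum_j\psi_jf_j$. Then $F(x_0)=0$ and

$$F(x)-F(y)=\sum_j\psi_j(x)\big(f_j(x)-f_j(y)\big)+\sum_j\big(\psi_j(x)-\psi_j(y)\big)\big(f_j(y)-\bar f_a(y)\big).$$

Thus $F$ is $(1+\varepsilon)$-Lipschitz, which proves (5).

The variables $V_{aj}(\zeta')$ and $V_{aj}(\zeta)$ have the same law. Adding one point changes $V_{aj}$ by at most $D$. The Poisson Poincaré inequality [17] bounds the variance by the expected integral of the squared change against the intensity, so $\operatorname{Var}V_{aj}(\zeta)\le ND^2$. Using both sides of (5),

$$\mathbb E\|\zeta'\|\le\max_a\sum_j\mathbb EV_{aj}(\zeta)+KJD\sqrt N\le(1+\varepsilon)\mathbb E\|\zeta\|+KJD\sqrt N.\qquad∎$$

For real $d^*>2$ let $\omega(t)=t^{1-1/d^*}$, and for $d^*=2$ let $\omega(t)=\sqrt{t\log(1+t)}$.

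**Theorem 2.** *We have $R^\Sigma(n)/R(|\Sigma|n)\to1$ in each of the following cases.*

*(a) The action is free and $\sqrt N R(N)\to\infty$.*

*(b) We have $\operatorname{sep}>0$ $\mu$-almost everywhere, and there are $d^*\ge2$ and $c_1,C_1>0$ such that, for all integers $j\ge1$ and all probability measures $\nu$ on $\mathcal X$,*

$$jR_\nu(j)\le C_1\omega(j),\qquad jR(j)\ge c_1\omega(j).$$

*Moreover, for a free action and any $\varepsilon>0$, there is $C$ independent of $\mu$ and $n$ such that*

$$R^\Sigma(n)\le(1+\varepsilon)R(|\Sigma|n)+C/\sqrt n.$$

**Remark 3.** The two rate conditions in (b) hold whenever $\mu(B(x,t))\asymp t^{d^*}$ for all $x\in\mathcal X$ and $t\le D$, with real $d^*>2$. The upper bound is the covering estimate of [8], and the lower bound is a volume count. This includes fractals. They also hold with $d^*=2$ for the uniform law on a rectangle or a disc [1, 7], which are the two model domains of [11].

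**Corollary 2.** *In the setting of Section 3.3, let $H=1$, $M\ge D/2$ and $\beta=O(n^{-1/2})$. If $\operatorname{supp}\mu$ satisfies (a) or (b) in place of $\mathcal X$, then the Wasserstein-1 errors of the two GANs satisfy $\mathcal E^\Sigma(n)/\mathcal E(|\Sigma|n)\to1$.*

This follows from Lemma 5, because $n^{-1/2}=o(R(N))$ in both cases.

## 6 Examples

**Example 1 (Point clouds).** Let the symmetric group $S_K$ permute the points of a cloud in $(\mathbb R^p)^K$. Let $\mu$ be any exchangeable law under which the difference of two points has density at most $\Lambda$. A union bound gives $\mu\{\operatorname{sep}\le t\}\le C_p\Lambda K^2t^p$.

Fix $p$ and $\Lambda$, and suppose $rK^{2/p}\to0$. Taking $\ell=\lceil(rK^{2/p})^{-1/2}\rceil$ in Theorem 1 gives

$$|R_c^\Sigma(n)-R_c(K!\,n)|\le(2\pi n)^{-1/2}+o(1),$$

uniformly in $n$ and in costs of range $r$. Here both the dimension $pK$ and the group order $K!$ may tend to infinity.

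**Example 2 (The lower bound is optimal for every $n$).** Let $C_q$ shift the coordinates of $\mathbb R^q$. Let $\mu$ be uniform on the standard basis and $c=\min(\operatorname{dist},1)$. Then $R_c^\Sigma(n)=0$, while $R_c(qn)=\mathbb E(B-n)_+/n$ with $B\sim\operatorname{Bin}(qn,1/q)$. As $q\to\infty$, this tends to $e^{-n}n^n/n!$ by (9) below.

**Example 3 (The upper bound is optimal up to the logarithm).** Let $\ell,K\ge2$ and $L=448\ell$. Place $K$ coaxial regular $L$-gons of side $1$ in parallel planes of $\mathbb R^3$, at spacing $2$. Let $\mu$ be uniform on their vertices, let $\Sigma=C_{64}$ rotate about the axis, and let $c=\mathbf 1\{\operatorname{dist}>1\}$. Every vertex has

$$\operatorname{sep}=\frac{\sin(\pi/64)}{\sin(\pi/L)}\ge\frac L{32\pi}>4\ell.$$

We show in Section 8.6 that, for $n=KL^2/64$,

$$R_c^\Sigma(n)-R_c(64n)\ge\frac1{448\,\ell}.\tag{6}$$

Since $K$ is arbitrary, no additional term that vanishes as $n\to\infty$ can account for this gap.

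**Example 4 (Parametric rates).** Let $C_q$ rotate a circle with its arc-length metric and uniform law. The quotient is a circle $q$ times shorter, so $R^\Sigma(n)=R(n)/q$. Since $\sqrt nR(n)$ has a positive finite limit, $R^\Sigma(n)/R(qn)\to q^{-1/2}$. The rate hypothesis in Theorem 2(a) therefore cannot be dropped. A similar effect for Sobolev metrics was observed in [22].

## 7 Conclusion and future work

We have shown that an orbit is worth $|\Sigma|$ independent samples, at the level of the errors themselves. Dependence within orbits can help only at the parametric scale. For costs of finite range, the harm it can do is controlled by the ratio of the range to the orbit separation, whatever the dimension.

The results concern networks large enough to fit the training sample, as in [11]. They do not address optimization, or estimators that exploit smoothness of the density. We do not know whether the factor $\log^{3/2}\ell$ can be removed. We also leave open the analogue of Theorem 2 for $\mathcal W_p$ with $p>1$.

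## 8 Proofs of results related to Theorem 1

Put $\lambda=N\mu$. For $\xi=\sum_{i=1}^J\delta_{z_i}$ and $f\in[0,1]^J$, define

$$G_f(y)=\max\Big\{0,\ \max_i\big(f_i-c(z_i,y)\big)\Big\},\qquad h_0(\xi)=\max_{f\in[0,1]^J}\Big\{\sum_if_i-\int G_f\,d\lambda\Big\}.$$

When $J=N$,

$$h_0(\xi)=N\,T_c(\xi/N,\mu).\tag{7}$$

Indeed, Kantorovich duality expresses the right side as the supremum over $f\in\mathbb R^N$ of

$$\sum_if_i-\int\max_i\big(f_i-c(z_i,y)\big)\,d\lambda(y).$$

This supremum is at least $h_0(\xi)$. Conversely, the expression is unchanged by adding a constant to $f$, so assume $\max_if_i=1$. The integrand is then nonnegative. Replacing $f$ by its positive part leaves the integrand unchanged and does not decrease the sum. This proves (7).

### 8.1 Proof of Lemmas 1 and 4

*Proof of Lemma 1.* Split $N$ independent samples into $n$ blocks of size $q$, and replace the blocks by independent orbits one at a time. At each step, let $\xi$ be the sum of the other $n-1$ blocks.

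The old and new blocks are independent of $\xi$, and all their coordinates have law $\mu$. The terms $\sum_j\nabla_{x_j}h(\xi)$ thus have the same expectation for both. Hence $\mathbb Eh$ increases by

$$\mathbb EI_h(\xi;\text{orbit})-\mathbb EI_h(\xi;\text{independent block})\le q\int\iota\,d\mu.$$

Sum over the $n$ steps, divide by $N$, and replace $h/N$ by $T_c$ at both ends. ∎

*Proof of Lemma 4.* A coordinate with $f_i=0$ has no effect on the objective defining $h_0$. Deleting any coordinate lowers that objective by at most one. Therefore $0\le\nabla_xh_0\le1$.

Let $f$ and $f'$ be optimal for $\xi+\delta_x$ and $\xi+\delta_{x'}$, and extend them by zero to $\xi+\delta_x+\delta_{x'}$. Then $f\wedge f'$ vanishes at both added coordinates. Also $G_{f\vee f'}=G_f\vee G_{f'}$ and $G_{f\wedge f'}\le G_f\wedge G_{f'}$. Testing with $f\vee f'$ and $f\wedge f'$ gives

$$h_0(\xi+\delta_x+\delta_{x'})+h_0(\xi)\ge h_0(\xi+\delta_x)+h_0(\xi+\delta_{x'}).$$

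Thus $\nabla_xh_0(\xi)$ is nondecreasing in $\xi$, and $I_{h_0}\ge0$.

Let $e(a,b)$ be the expectation of $h_0$ on $a$ orbits and $b$ single samples, all independent. The preceding facts show that $e(0,b)$ is convex in $b$ and that

$$e(a+1,b)-e(a,b)\ge q\,[e(a,b+1)-e(a,b)].$$

Let $P_t,P'_t$ denote independent Poisson variables with the indicated means. Since $e$ grows at most linearly, we may differentiate $t\mapsto\mathbb E\,e(P_{nt},P'_{N(1-t)})$ term by term. The derivative is $n$ times the expected increment in $a$, minus $N$ times the expected increment in $b$. It is therefore nonnegative. Together with Jensen's inequality, this yields

$$e(0,N)\le\mathbb E\,e(0,P'_N)\le\mathbb E\,e(P_n,0)\le e(n,0)+q\,\mathbb E(P_n-n)_+.\tag{8}$$

Finally, $j\,\mathbb P(P_n=j)=n\,\mathbb P(P_n=j-1)$, so a telescoping sum gives

$$\mathbb E(P_n-n)_+=n\,\mathbb P(P_n=n)=n\,e^{-n}n^n/n!\,.\tag{9}$$

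Divide (8) by $N$ and use (7). ∎

### 8.2 Construction of $h$ and bound for $\Delta_1$

For a finite vector $t$, define

$$\varphi(t)=\max_p\Big\{\sum_ip_it_i-\frac{\varepsilon k}{k+1}\sum_ip_i^{1+1/k}\Big\},$$

where $p$ ranges over probability vectors. This function is convex and satisfies

$$\max_it_i-\varepsilon\le\varphi(t)\le\max_it_i,$$

regardless of the length of $t$. Its gradient is the unique maximizer $p_i=((t_i-g)_+/\varepsilon)^k$, where $g$ is determined by $\sum_ip_i=1$. Since $k\ge2$, the implicit function theorem shows that $\varphi$ is $C^2$, with

$$\partial_i\partial_j\varphi=\frac k\varepsilon\Big(u_i\mathbf 1_{i=j}-\frac{u_iu_j}Z\Big),\qquad u_i=p_i^{1-1/k},\qquad Z=\sum_ju_j.$$

Note that $p_i\le u_i\le\sqrt{p_i}$ and $Z\ge1$.

Fix $z_1,\dots,z_J$ and $f\in\mathbb R^J$. For each $y$, let $t(y)$ have an extra coordinate $t_0=\varepsilon$, together with the coordinates $t_i=f_i-c(z_i,y)$ for those $i$ with $\operatorname{dist}(z_i,y)\le r$. Set $p_i(y)=u_i(y)=0$ for all other $i$.

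Since $p_0\le1$, we have $g\ge0$. Thus, if $f_i\le0$, then $p_i\equiv0$ and deleting the index $i$ does not change $\varphi$.

Define

$$V(s)=\frac{\varepsilon s^2}2+\frac{(s-1)_+^3}{3\varepsilon^2},\qquad\Psi(f)=\sum_iV(f_i)+\int\varphi(t(y))\,d\lambda(y),$$

$$\Psi^*(a)=\max_{f\in\mathbb R^J}\{a\cdot f-\Psi(f)\},\qquad h(\xi)=\Psi^*(1,\dots,1).$$

The function $\Psi$ is $C^2$ by dominated convergence, and strongly convex because $V''\ge\varepsilon$. Hence $\Psi^*$ is $C^2$. Its gradient at $a$ is the maximizer $f$, and its Hessian is $A^{-1}$, where $A$ is the Hessian of $\Psi$ at $f$. The function $h$ is measurable, since the maximum can be taken over rational $f$.

Let $a\in[0,1]^J$. The optimality condition is

$$a_i=V'(f_i)+\int p_i\,d\lambda.$$

A negative $f_i$ would make the right side negative. Hence $f_i\ge0$, both terms lie in $[0,1]$, and

$$0\le f_i\le1+\varepsilon,\qquad\int p_i\,d\lambda\le1.\tag{10}$$

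If $a_i=0$, then $f_i=0$, so deleting the point $z_i$ leaves $\Psi^*(a)$ unchanged. The values of $\Psi^*$ at the corners of $[0,1]^J$ are therefore the values of $h$ on the corresponding subconfigurations.

*Proof of Lemma 2.* Let $J=N$. For $f\in[0,1]^N$ we have $V(f_i)\le\varepsilon/2$ and $\varphi(t(y))\le G_f(y)+\varepsilon$. Thus $h\ge h_0-2\varepsilon N$.

Conversely, let $f$ be the maximizer for $h$ and put $\tilde f=f\wedge1$. By (10), $\tilde f\in[0,1]^N$ and $\sum_if_i\le\sum_i\tilde f_i+\varepsilon N$. Indices omitted from $t(y)$ have $c(z_i,y)=1$ and do not affect $G_{\tilde f}(y)$. Hence $\varphi(t(y))\ge G_{\tilde f}(y)-\varepsilon$. As $V\ge0$, we get $h\le h_0+2\varepsilon N$. Now apply (7). ∎

### 8.3 A mean value inequality

Fix $a\in[0,1]^J$ and its maximizer $f$. With the convention $w_0=0$, the Hessian of $\Psi$ acts by

$$(Aw)_i=V''(f_i)w_i+\sum_{j=0}^JC_{ij}(w_i-w_j),\tag{11}$$

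where

$$C_{ij}=\frac k\varepsilon\int\frac{u_iu_j}Z\,d\lambda\quad(i\ne j),\qquad C_{ii}=0.$$

The $C_{ij}$ are symmetric and nonnegative. For $i,j\ge1$ they vanish if $\operatorname{dist}(z_i,z_j)>2r$. By Cauchy–Schwarz and (10),

$$C_{ij}\le k/\varepsilon\qquad(i,j\ge1).\tag{12}$$

The total conductance $\sum_jC_{ij}$ can nevertheless be arbitrarily large. The next lemma needs no bound on it.

**Lemma 7.** *Fix an index $o\ge1$ and let $B=\{i\ge1:\operatorname{dist}(z_i,z_o)\le2\ell r\}$. If $w\ge0$ and $Aw=0$ on $B$, then*

$$w_o\le\kappa\sum_{i\in B}w_i,$$

*with $\kappa$ as in Lemma 3.*

*Proof.* We may assume $w_o>0$. If $i\in B$ and $w_i>0$, then (11) provides $j\ge1$ with $C_{ij}>0$ and $w_j>w_i$. Starting from $o$, we can take $\ell$ such steps inside $B$. This proves the claim with $\kappa=1/\ell$.

Now suppose $\varepsilon(\ell-1)\ge12k^{3/2}$. Normalize $w_o=2$, and assume for a contradiction that $\sum_{i\in B}w_i\le e^k$. Let $S=\{i\in B:w_i>1\}$, so that $|S|\le e^k$. For $i\in S$ put

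$$v_i=w_i-1,\qquad C_i^{\rm in}=\sum_{j\in S}C_{ij},\qquad C_i^{\rm out}=\sum_{j\notin S}C_{ij},$$

where the last sum includes $j=0$.

**Step 1: conductance within $S$ is controlled by conductance out of $S$.** Hölder's inequality gives $\sum_{j\in S}u_j\le|S|^{1/k}\le e$ at every $y$. Let

$$Y=\Big\{y:\sum_{j\in S}p_j(y)>\tfrac12\Big\}.$$

By (10), $\lambda(Y)\le2e^k$. A second use of Hölder's inequality gives

$$\int_Yu_i\,d\lambda\le(2e^k)^{1/k}\le4.$$

Since $\sum_{j\in S}u_j\le Z$, the set $Y$ contributes at most $4k/\varepsilon$ to $C_i^{\rm in}$.

Outside $Y$ we have $\sum_{j\notin S}u_j\ge\frac12$, and so $\sum_{j\in S}u_j\le6\sum_{j\notin S}u_j$. Therefore

$$C_i^{\rm in}\le\frac{4k}\varepsilon+6C_i^{\rm out}\le\frac{4k}{\varepsilon^2}\big(\varepsilon+C_i^{\rm out}\big).\tag{13}$$

**Step 2: a weighted energy estimate.** Set

$$\gamma=\frac\varepsilon{6\sqrt k},\qquad\delta=e^{-\gamma(\ell-1)}\le e^{-2k},\qquad\chi_i=\big(e^{-\gamma\operatorname{dist}(z_i,z_o)/(2r)}-\delta\big)_+.$$

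If $i,j\in S$ and $C_{ij}>0$, the ratio $(\chi_j+\delta)/(\chi_i+\delta)$ lies in $[e^{-\gamma},e^\gamma]$. Since $e^\gamma-1\le2\gamma$,

$$(\chi_i-\chi_j)^2\le8\gamma^2(\chi_i^2+\delta^2).\tag{14}$$

Let $i\in S$ with $\chi_i>0$. Every $j\ge1$ with $C_{ij}>0$ lies in $B$. If such a $j$ is not in $S$, or if $j=0$, then $w_j\le1$. Hence (11) gives

$$0\ge(\varepsilon+C_i^{\rm out})v_i+\sum_{j\in S}C_{ij}(v_i-v_j).$$

Multiply by $\chi_i^2v_i$, sum over $i\in S$, and symmetrize using

$$(\chi_i^2v_i-\chi_j^2v_j)(v_i-v_j)=(\chi_iv_i-\chi_jv_j)^2-v_iv_j(\chi_i-\chi_j)^2.$$

Writing $Q=\sum_{i\in S}(\varepsilon+C_i^{\rm out})\chi_i^2v_i^2$, we obtain

$$Q\le\frac12\sum_{i,j\in S}C_{ij}v_iv_j(\chi_i-\chi_j)^2\le\frac{\varepsilon^2}{9k}\sum_{i\in S}C_i^{\rm in}v_i^2(\chi_i^2+\delta^2).$$

The second inequality uses $v_iv_j\le(v_i^2+v_j^2)/2$, symmetry and (14).

By (13), the terms containing $\chi_i^2$ total at most $4Q/9$. For the others, (12) gives $C_i^{\rm in}\le e^kk/\varepsilon$, and $\sum_{i\in S}v_i^2\le e^{2k}$. They therefore total at most $\varepsilon\delta^2e^{3k}/9\le\varepsilon e^{-k}/9$.

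It follows that $Q\le\varepsilon e^{-k}/5$. But the term $i=o$ alone gives $Q\ge\varepsilon(1-\delta)^2>\varepsilon/2$, a contradiction. Thus $\sum_{i\in B}w_i>e^k$, which is the claim with $\kappa=2e^{-k}$. ∎

### 8.4 Bound for $\Delta_2$

*Proof of Lemma 3.* Apply the construction to the points of $\xi$ together with $x_1,\dots,x_q$. For $b\in[0,1]^q$, let $F(b)$ be the value of $\Psi^*$ with weight one on each point of $\xi$ and weight $b_j$ on $x_j$. Let $e_j$ be the coordinate vectors and $b^j=e_1+\dots+e_{j-1}$. Telescoping gives

$$\begin{aligned}I_h&=\sum_j\big[F(b^j+e_j)-F(b^j)-F(e_j)+F(0)\big]\\&=\sum_j\int_0^1\!\!\int_0^1\sum_{i<j}\partial_i\partial_jF(tb^j+se_j)\,ds\,dt.\end{aligned}\tag{15}$$

At any $b$, the derivatives $\partial_i\partial_jF$ are entries of the column $w$ of $A^{-1}$ indexed by $x_j$. This vector is nonnegative, since at a negative minimum (11) would make $Aw$ negative. Summing (11) over all indices gives

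$$1=\sum_i\big(V''(f_i)+C_{i0}\big)w_i\ge\varepsilon\sum_iw_i.\tag{16}$$

Thus $I_h\ge0$. By (10), the first derivatives of $F$ lie in $[0,1+\varepsilon]$, so $I_h\le F(1,\dots,1)-F(0)\le(1+\varepsilon)q$.

Suppose now that the $x_i$ are pairwise more than $4\ell r$ apart. The closed balls of radius $2\ell r$ about them are disjoint, and $Aw=0$ on each ball except the one about $x_j$. Apply Lemma 7 in each of the other balls and add. By (16),

$$\sum_{i\ne j}\partial_i\partial_jF\le\kappa\sum_iw_i\le\kappa/\varepsilon.$$

Substituting in (15) gives $I_h\le q\kappa/\varepsilon$. ∎

### 8.5 Proof of Lemma 5

The noise samples are almost surely distinct. Sort them and divide them into $n$ consecutive groups of equal size. Let $g$ equal the $i$th data point on the interval spanned by the $i$th group, and interpolate linearly between these intervals. Then $g\in\mathcal G$ and $g_\sharp\widehat\rho_m=\widehat\mu_n$. The discriminators are invariant, so the objective at $g$ is zero.

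For $f\in\Gamma$, the function $S_\Sigma[f]$ is within $\alpha$ of a member of $S_\Sigma[\mathcal D]$. Since $g^*$ has objective at most $\alpha$,

$$d_\Gamma\big(S^\Sigma[g^*_\sharp\widehat\rho_m],S^\Sigma[\widehat\mu_n]\big)\le3\alpha.$$

For all $f\in\Gamma$ and $g\in\mathcal G$, the function $S_\Sigma[f]\circ g$ has total variation at most $2NHD$. Let $\mathrm{KS}$ be the uniform distance between the distribution functions of $\rho$ and $\widehat\rho_m$. Integration by parts gives

$$d_\Gamma\big(S^\Sigma[g^*_\sharp\rho],S^\Sigma[g^*_\sharp\widehat\rho_m]\big)\le2NHD\cdot\mathrm{KS}.$$

The inequality $\mathbb P(\mathrm{KS}>t)\le2e^{-2mt^2}$ of [18] gives $\mathbb E\,\mathrm{KS}\le\sqrt{\pi/(2m)}$. The triangle inequality and (3) prove the first claim. The same argument with the trivial group and $N$ data points proves the second. ∎

### 8.6 Proof of (6)

Symmetrization preserves the mass of each polygon, and any excess mass must be moved at cost one. Let $B\sim\operatorname{Bin}(n,1/K)$. Its mean is $L^2/64$ and its variance is at least $L^2/128$.

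For a binomial variable with $n\ge2$ trials and success probability in $[1/n,1-1/n]$, we have $\mathbb E|B-\mathbb EB|\ge\sqrt{\operatorname{Var}(B)/2}$ by [5]. Hence

$$R_c^\Sigma(n)\ge\frac{\mathbb E|B-\mathbb EB|}{2\,\mathbb EB}\ge\frac{L/16}{L^2/32}=\frac2L.$$

By the first inequality in (8), $NR_c(N)\le\mathbb Eh_0(\xi)$, where $\xi$ is Poisson with intensity $\lambda$. Each vertex has $\lambda$-mass $L$. By weak duality, $h_0(\xi)$ is at most the mass of $\xi$ left unmatched by any partial transport into $\lambda$ of cost zero.

We construct such a transport on one polygon. Let $X_1,\dots,X_L$ be the independent Poisson counts at its vertices, each with mean $L$. Put $Q_0=0$ and

$$U_i=Q_{i-1}+X_i-L,\qquad Q_i=\min\{(U_i)_+,L\},\qquad Y_i=(U_i-L)_+.$$

Vertex $i$ first accepts the $Q_{i-1}\le L$ points passed on by vertex $i-1$, and then as many of its own as it can. Of its remaining points, it passes on $Q_i$ and discards $Y_i$. The unmatched mass is $Q_L+\sum_iY_i$.

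We have $U_i^2\ge Q_i^2+2LY_i$ and $\mathbb EU_i^2=\mathbb EQ_{i-1}^2+L$. Summing over $i$,

$$\mathbb EQ_L^2+2L\sum_i\mathbb EY_i\le L^2.$$

Since $Q_L\le Q_L^2/(2L)+L/2$, the expected unmatched mass is at most $L$ per polygon. As $N=KL^2$, we get $R_c(N)\le1/L$, and (6) follows. ∎

## 9 Proof of Theorem 2

Fix $s,\varepsilon>0$. The set $\mathcal X_s=\{\operatorname{sep}>s\}$ is invariant. Put $b_s=1-\mu(\mathcal X_s)$.

Let $\eta$ be a centered Poisson process with intensity $n\mu$, and let $\zeta^\Sigma=\sum_\sigma\sigma_\sharp\eta$. Let $\zeta$ be a centered Poisson process with intensity $N\mu$. Adding or deleting one point changes $\|\cdot\|$ by at most $D$. Comparing the Poisson sample sizes with their means gives

$$NR^\Sigma(n)\le\mathbb E\|\zeta^\Sigma\|+qD\sqrt n,\qquad\mathbb E\|\zeta\|\le NR(N)+D\sqrt N.\tag{17}$$

If $U$ is a Borel set of diameter at most $s$, the sets $\sigma^{-1}U\cap\mathcal X_s$ are pairwise disjoint. Thus $\zeta^\Sigma|_{U\cap\mathcal X_s}$ is a sum of $q$ independent centered Poisson processes, each with intensity $n\mu|_{U\cap\mathcal X_s}$. It therefore has the law of $\zeta|_{U\cap\mathcal X_s}$. Lemma 6 gives

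$$\mathbb E\big\|\zeta^\Sigma|_{\mathcal X_s}\big\|\le(1+\varepsilon)\mathbb E\big\|\zeta|_{\mathcal X_s}\big\|+C\sqrt N\le(1+\varepsilon)\mathbb E\|\zeta\|+C\sqrt N.\tag{18}$$

The last step is Jensen's inequality, since the rest of $\zeta$ is independent of $\zeta|_{\mathcal X_s}$ and has mean zero.

If the action is free, compactness gives $s>0$ with $\mathcal X_s=\mathcal X$. Then (17) and (18) prove the last assertion of the theorem. Together with (4), and letting $\varepsilon\to0$ after $n\to\infty$, they prove (a).

For (b), it remains to bound $\zeta^\Sigma$ on $\mathcal X\setminus\mathcal X_s$, and we may assume $b_s>0$. There it is a sum of $q$ centered Poisson processes, each with intensity $nb_s\nu$, where $\nu$ is $\mu$ conditioned on $\mathcal X\setminus\mathcal X_s$. Let $P$ be Poisson with mean $nb_s$. The function $\omega$ is concave, so each of these processes has expected norm at most

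$$C_1\mathbb E\,\omega(P)+D\,\mathbb E|P-nb_s|\le C_1\omega(nb_s)+D\sqrt n.$$

Combining this with (17) and (18),

$$NR^\Sigma(n)\le(1+\varepsilon)NR(N)+qC_1\omega(nb_s)+C'\sqrt n,$$

where $C'$ does not depend on $n$. Now $NR(N)\ge c_1\omega(N)$, $\sqrt n=o(\omega(N))$ and $\limsup_n\omega(nb_s)/\omega(N)\le\sqrt{b_s}$. Hence

$$\limsup_{n\to\infty}\frac{R^\Sigma(n)}{R(qn)}\le1+\varepsilon+\frac{qC_1}{c_1}\sqrt{b_s}.$$

Let $s,\varepsilon\to0$. Then $b_s\to0$, so the upper limit is at most one. The lower limit is at least one by (4). ∎

## References

1. M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.
2. V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
3. F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. arXiv:1103.2734.
4. S. Behnezhad. Stochastic matching with polynomial degree. arXiv:2611.03367.
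5. D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.* 83, 2013.
6. J. Birrell, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Structure-preserving GANs. ICML, 2022.
7. S. G. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31, 2021.
8. E. Boissard, T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.
9. G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO, 2007.
10. Z. Chen, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Sample complexity of probability divergences under group symmetry. arXiv:2302.01915.
11. Z. Chen, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Statistical guarantees of group-invariant GANs. arXiv:2305.13517.
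12. J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang, Y. Yang. An error analysis of generative adversarial networks for learning distributions. *JMLR* 23, 2022.
13. K. H. Huang, P. Orbanz, M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134.
14. M. Huesmann, A. Wachtel. Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.
15. F. Kuhn, T. Moscibroda, R. Wattenhofer. The price of being near-sighted. SODA, 2006.
16. W.-K. Lam, A. Sen. Correlation decay for maximum weight matchings on sparse graphs. arXiv:2511.18861.
17. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
18. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
19. B. Muzellec, R. Nock, G. Patrini, F. Nielsen. Tsallis regularized optimal transport and ecological inference. AAAI, 2017.
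20. P. Rebeschini, S. Tatikonda. Locality in network optimization. *IEEE Trans. Control Netw. Syst.* 6, 2019.
21. L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* 9, 1962.
22. B. Tahmasebi, S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. arXiv:2311.02868.
23. Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
24. Q. Yan. Mechanism design via correlation gap. arXiv:1008.1843.
25. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
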